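# Minimax Optimal and Robust Methods for Network Assisted Covariate Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is observed in full, but covariates are recorded for only $m$ of its $n$ nodes. How accurately can the others be predicted? Mao, Chakrabarti and Sarkar showed that their 2-hop method CN-VEC is consistent when $m=\Theta(n)$ and the degree $D$ exceeds $n^{1/3}$, up to logarithmic factors. Under their model assumptions, we show that the minimax mean squared error is of order
$$m^{-2/(d+2)}+1/D+\eta+\Delta^2$$
for all $m$ and $D$, with no logarithmic gap. Here $d$ is the latent dimension, $\Delta$ is the slack in their identifiability condition, and an adversary may edit $\eta nD$ entries of the adjacency matrix. One polynomial-time algorithm attains this rate without knowing any model parameter, and without any condition on the rank or smoothness of the link function. With no bound on the dimension, the first term becomes $1/\log m$, which is again optimal. We also show that CN-VEC itself is consistent down to degree $n^{1/4}$, below which no 2-hop statistic can estimate its target distance.

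## 1 Introduction

Consider a platform that knows who is connected to whom, and has surveyed a sample of its users about their interests. It would like to predict the interests of everyone else. Its error has three plausible sources: the survey is small, each user has few connections, and some connections are fake. How much does each of these cost?

Formally, every node has a latent vector, which generates both its edges and its covariates through unknown functions. Mao, Chakrabarti and Sarkar [20] assume that two nodes have close latent vectors exactly when their rows in $P^2$ are close, where $P$ is the matrix of edge probabilities. Their algorithm CN-VEC estimates distances between these rows from corrected common neighbor counts. They prove consistency when a constant fraction of the nodes is labeled and the degree exceeds $n^{1/3}$, up to logarithmic factors. They give no rate for the prediction error, and their guarantee for sparser networks needs a low-rank model.

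A natural way to handle sparser networks is to estimate $P$ first. But the usual guarantees for $P$ need rank or smoothness conditions, and this model has neither. Our starting point is that $P^2$ can be estimated at the parametric rate regardless. We fit a matrix $\hat P$ with bounded entries, whose residual is the sum of a part with small spectral norm and a part with small entrywise $\ell_1$ norm. A deterministic inequality then shows that $\hat P^2$ is close to $P^2$. The $\ell_1$ part absorbs both high-degree nodes and adversarial edits. Our algorithm, DCN-VEC (denoised CN-VEC), clusters the rows of $\hat P^2$ and averages the known covariates in each cluster.

Our main result is that DCN-VEC is minimax optimal simultaneously in the number of labels, the degree, the amount of corruption and the identifiability slack (Theorems 3.2 and 3.3). The degree enters only through an additive term $1/D$, whose exponent does not depend on the dimension.

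Unlike CN-VEC, this algorithm is global. We therefore also study similarity measures that see only $r$ hops. Their degree threshold is $n^{1/(2r)}$, and CN-VEC attains it for $r=2$ (Theorem 3.4).

Section 2 discusses earlier work, Section 3 gives the algorithms and guarantees, and Section 4 concludes. Complete proofs are in the supplementary material. The paper is theoretical and reports no experiments.

## 2 Related work

**Node similarity measures:** Comparing nodes through the square of the link function goes back to Lovász and Szegedy [19], who connected covers in this metric to weak regularity partitions. Lemma A.6 is a version of their covering bound. Related distances are used for graphon estimation [27] and for regression with network data [3]. The closest work to ours is [20], from which we take the model and both main assumptions.

**Node classification and regression:** Tang, Sussman and Priebe [23] prove universal consistency of spectral classifiers for positive definite universal kernels. Gjorgjevski et al. [12] obtain regression rates when the link is a function of latent distance. We allow a general link and match the upper bound with lower bounds. Partitioning estimates and hold-out selection, which form our last step, are classical [13].

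**Latent variable inference:** Borgs et al. [4, 5] estimate sparse finite-rank matrices by comparing large neighborhoods, following Abbe and Sandon [1]. Section 3.3 uses this idea, together with self-avoiding paths as in Massoulié [21], without a rank condition. Issartel [16] estimates distances between rows of $P$. Huang, Jiradilok and Mossel [15] recover latent distances under monotone links. Xu [26] gives rates for spectral estimation of $P$ under rank or smoothness conditions.

**Robust network inference:** Adversarial corruption has been studied extensively for blockmodels [6, 9, 10, 14]. Laha, Liu and Austern [17] consider node regression with random edge contamination and observed features. Our convex program borrows the $\ell_1$ residual of robust PCA [7] and the spectral-norm residual of the matrix Dantzig selector [8], but has no rank penalty. Trimming high degrees is due to Feige and Ofek [11], and we use the form proved in [18].

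## 3 Proposed Work

We observe the adjacency matrix $A$ of a simple graph on $[n]$, and covariates $X_i\in\mathbb R^p$ for $i\in S$. Here $|S|=m$ and $4\le m<n$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of absolute entries. Constants $c,C$ may change from line to line.

**Model.** The latent vectors $z_1,\dots,z_n$ are arbitrary points of the unit ball of $\mathbb R^d$. The clean graph $A^0$ has independent edges with probabilities
$$P_{ij}=\rho f(z_i,z_j)\quad(i\ne j),\qquad P_{ii}=0,$$
where $f$ is symmetric with values in $[0,1]$ and $1/n\le\rho\le1$. We call $D=n\rho$ the degree. The observed graph may depend on $A^0$ and on the model in any way, subject to
$$\mathbb E\|A-A^0\|_1\le\eta nD,\qquad 0\le\eta\le1.$$
The covariates are $X_i=g_i+\epsilon_i$, where $g_i=g(z_i)$ and $\|g_i\|\le B$. The $\epsilon_i$ are independent and centered, with $\mathbb E\|\epsilon_i\|^2\le\sigma^2$.

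The set $S$ is uniformly random. We take $(A^0,A)$, $S$ and $(\epsilon_i)$ to be independent, so the adversary sees neither $S$ nor the noise. Some restriction is needed, since an adversary who knows $S$ can isolate it with $\eta=2m/n$. The risk is
$$\mathcal R=\mathbb E\,\frac1{n-m}\sum_{i\notin S}\|\hat X_i-g_i\|^2 .$$

The setting of [20] is $\eta=0$ with i.i.d. latent vectors. It reduces to ours by relabeling the nodes at random and conditioning on the latent vectors.

Define the *2-hop vector* of node $i$, and the distance used in [20], by
$$s_i=\frac{P^2e_i}{n^{3/2}\rho^2},\qquad \delta_{ij}^2=\sum_{h\ne i,j}\big(s_i(h)-s_j(h)\big)^2 .$$
Every coordinate of $s_i$ lies in $[0,n^{-1/2}]$. Hence $\|s_i\|\le1$ and
$$\delta_{ij}^2\le\|s_i-s_j\|^2\le\delta_{ij}^2+2/n. \tag{1}$$
The next two assumptions are those of [20].

**Assumption 3.1.** The function $g$ is $L_g$-Lipschitz.

**Assumption 3.2.** For some $\ell,L>0$ and $\Delta\in[0,1]$, and all $i,j$,
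$$\ell\|z_i-z_j\|-\Delta\le\delta_{ij}\le L\|z_i-z_j\|.$$

By (1), they imply the following condition with $\Lambda=L_g/\ell$. It makes sense for latent variables in any set.

**Assumption 3.3.** For all $i,j$, we have $\|g_i-g_j\|\le\Lambda(\|s_i-s_j\|+\Delta)$.

### 3.1 Model-Agnostic Algorithm

**Denoising the adjacency matrix:** Let $\mathcal B_\tau$ be the set of symmetric $n\times n$ matrices with entries in $[0,\tau]$. We measure a residual $Y$ by the convex function
$$\Phi_\tau(Y)=\min_{Y=E+R}\left\{\frac{\|E\|^2}{(n\tau)^2}+\frac{\|R\|_1}{n^2\tau}\right\},$$
and solve the semidefinite program
$$\hat P\in\arg\min_{Q\in\mathcal B_\tau}\Phi_\tau(A-Q). \tag{2}$$
If $\tau=0$, we set $\hat P=0$. Put $\kappa=\min\{1,\Phi_\rho(A-P)\}$. The next theorem needs none of Assumptions 3.1–3.3.

**Theorem 3.1.** Let $\rho\le\tau\le3\rho$ and $\hat s_i=\hat P^2e_i/(n^{3/2}\rho^2)$. The following hold with an absolute constant $C$.

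(a) For every graph $A$, we have $\frac1n\sum_i\|\hat s_i-s_i\|^2\le C\kappa$.

(b) $\mathbb E\kappa\le C/D+\eta$.

(c) Suppose $\eta=0$ and $D\ge\log n$. Let $A^{(i)}$ be $A$ with row and column $i$ set to zero, and let $\hat P^{(i)}$ minimize $\|A^{(i)}-Q\|$ over $\mathcal B_\tau$. Put $\tilde s_i=\hat P^{(i)}Ae_i/(n^{3/2}\rho^2)$. With probability $1-O(n^{-2})$,
$$\max_i\|\tilde s_i-s_i\|\le C\sqrt{\log n/D}.$$

*Proof Sketch.* Write $\hat P-P=E+R$ and multiply by $P$ or $\hat P$. Both have Frobenius norm at most $n\tau$, which turns the spectral bound on $E$ into a Frobenius bound with no rank factor. Both also have bounded entries, which controls $R$. The proof is in Section A.1. □

**Remark 3.1.** Theorem 3.1 of [20] estimates a single $\delta_{ij}^2$. Its error is $\sqrt{n\log n}/D$ in the dense regime, and $D^2/n+n\log^{5/2}n/D^3$ in the sparse regime. Part (c) gives error $O(\sqrt{\log n/D})$ for all pairs at once. This gains a factor $\sqrt\rho$ on the first bound, and is smaller than the second by the AM–GM inequality.

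**From 2-hop vectors to covariates:** Part (a) controls only an average over nodes, since in a sparse or corrupted graph some nodes cannot be located at all. The $k$-means objective is stable under errors of this kind. So we cluster the nodes and average within clusters, as shown in Algorithm 1. Steps 3 and 5 use only the graph.

---

**Algorithm 1** DCN-VEC

**Input:** Adjacency matrix $A$, covariates $\{X_i:i\in S\}$
**Output:** Estimates $\hat X_i$ for $i\notin S$

1. Set $\bar a=\|A\|_1/n^2$ and $\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$. Draw disjoint random sets $T,V\subset S$, each of size $m_0=\lfloor\min(m/2,n/4)\rfloor$.
2. **for** $\tau\in\bar a\,\mathcal G$ **do**
3. &emsp;Compute $\hat P$ by (2).
4. &emsp;**for** $k\in\mathcal G$ **do**
5. &emsp;&emsp;Partition the rows of $\hat P^2$ into at most $k$ cells, with $k$-means cost within a factor $10$ of the optimum.
6. &emsp;&emsp;Predict each node by the mean of $X_j$ over the nodes $j\in T$ in its cell, or by $0$ if there are none. Project this prediction onto the ball of radius $\log m$.
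7. Return the candidate with the smallest squared error on $V$.

---

**Theorem 3.2.** (a) Under Assumptions 3.1 and 3.2, DCN-VEC satisfies
$$\mathcal R\le C\left(m^{-2/(d+2)}+\frac1D+\eta+\Delta^2\right),$$
where $C$ depends only on $d,\ell,L,L_g,B,\sigma$.

(b) Under Assumption 3.3 alone,
$$\mathcal R\le C\left(\frac1{\log m}+\frac1D+\eta+\Delta^2\right),$$
where $C$ depends only on $\Lambda,B,\sigma$.

*Proof Sketch.* By Theorem 3.1, the computed partition clusters the true vectors $s_i$ within a constant factor of the optimum, up to an additive $O(1/D+\eta)$. The optimal cost is about $k^{-2/d}$ in case (a), and is $O(1/\log k)$ for every $P$. Estimating $k$ cell means costs $O(k/m)$. The proof is in Section A.2. □

**Remark 3.2.** The estimates are consistent whenever $m,D\to\infty$ and $\eta,\Delta\to0$, at any speeds. If $\eta=\Delta=0$ and $D\ge m^{2/(d+2)}$, we obtain the classical rate for Lipschitz regression with *observed* latent vectors.

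**Remark 3.3.** If $\eta=0$ and $D$ is known, an eigendecomposition can replace (2). Delete the edges at nodes of degree above $2D$, keep the $\lceil D\rceil$ eigenpairs $(\hat U,\hat\Sigma)$ of largest magnitude, and cluster the rows of $\hat U\hat\Sigma^2$. Theorem 3.2 still holds (Section A.3). By comparison, the SVD-RBF method of [20] uses $\hat U|\hat\Sigma|^{1/2}$, and its guarantee requires a low-rank model.

### 3.2 Lower Bounds

Fix $n,m,\rho,\eta,\Delta$, and take $p=B=\sigma=1$. Let $\mathcal F_d$ consist of all models and adversaries satisfying Assumptions 3.1 and 3.2 with $L_g=L=1$ and $\ell=\ell_d$, a small positive constant. Let $\mathcal F_\infty$ consist of those satisfying Assumption 3.3 with $\Lambda=1$.

**Theorem 3.3.** For all $n\ge n_0(d)$,
$$\inf_{\hat X}\sup_{\mathcal F_d}\mathcal R\ge c_d\left(m^{-2/(d+2)}+\frac1D+\eta+\Delta^2\right).$$
For all $n\ge n_0$,
$$\inf_{\hat X}\sup_{\mathcal F_\infty}\mathcal R\ge c\left(\frac1{\log m}+\frac1D+\eta+\Delta^2\right).$$

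The infima run over all estimators, efficient or not. So no term in Theorem 3.2 can be improved. The proof is in Section B.

### 3.3 Local Algorithms

Let $\eta=0$, and let $C_{ih}$ count the common neighbors of $i$ and $h$. CN-VEC averages $X_j$ over the $k$ nodes $j\in S$ with the smallest values of
$$K_{ij}=\sum_{h\ne i,j}\big[(C_{ih}^2-2)1(C_{ih}\ge2)+(C_{jh}^2-2)1(C_{jh}\ge2)-2C_{ih}C_{jh}\big].$$

The *$r$-hop view* of $(i,j)$ is the graph formed by the edges with an endpoint within distance $r-1$ of $i$ or $j$. It is rooted at $(i,j)$ and taken up to isomorphism. Thus $K_{ij}$ is a function of the 2-hop view.

For fixed $r\ge2$, let $N_{ij}$ count the walks $i,v_1,\dots,v_{2r-1},j$ in which the $v_a$ are distinct and lie outside $\{i,j\}$. Define
$$K^{(r)}_{ij}=N_{ii}+N_{jj}-2N_{ij},\qquad \nu=\frac{D^{2r}}n,\qquad \theta_{ij}=\frac{\|P^r(e_i-e_j)\|^2}{\nu}.$$
Then $K^{(r)}_{ij}$ is a function of the $r$-hop view. For $r=2$ we have $\theta_{ij}=\|s_i-s_j\|^2$.

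**Theorem 3.4.** Let $\eta=0$ and $n\to\infty$, with $r,\Lambda,B,\sigma$ fixed.

(a) Suppose $D\gg n^{1/(2r)}$, and put $\gamma=(1/D+1/\nu)^{1/3}$. For all $i\ne j$,
$$\mathbb P\big(|K^{(r)}_{ij}/\nu-\theta_{ij}|>\gamma\big)\le C_r\gamma. \tag{3}$$
Suppose also that Assumption 3.3 holds with $\Delta\to0$. Then $k$-nearest-neighbor regression with $K^{(r)}$ has $\mathcal R\to0$ whenever $k\to\infty$ and $m\gamma\ll k\ll m$.

(b) If $n^{1/4}\ll D\ll n^{1/2}$, the same conclusions hold for the CN-VEC statistic $K_{ij}$, with $r=2$ and $\gamma=(1/D+1/\nu+D^2/n)^{1/3}$.

(c) Suppose $D\ll n^{1/(2r)}$. There is a two-block model in which $\delta_{ij}=0$ within blocks and $\delta_{ij}\to1/2$ across blocks, but the laws of the $r$-hop view in these two cases are at total variation distance $o(1)$.

**Remark 3.4.** A valid $k$ exists whenever $m\to\infty$, for example $k=\lceil\sqrt m+m\sqrt\gamma\rceil$. It can be much larger than the $k=O(\log n)$ suggested in [20]. Part (c) shows that the exponent $1/(2r)$ is sharp for estimating the distance between a given pair. It is not a lower bound for every local prediction rule.

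**Complexity:** DCN-VEC solves $O(\log m)$ semidefinite programs, for which additive accuracy $n^{-2}$ suffices. It also solves $O(\log^2m)$ instances of $k$-means, for which a factor $10$ is attainable in polynomial time [2]. It is therefore polynomial, though slower than CN-VEC.

## 4 Conclusion

We determined the minimax rate of network assisted covariate estimation in the model of [20]. Scarce labels, sparsity, corruption and weak identifiability contribute additively, and one algorithm adapts to all four. We also lowered the degree needed by CN-VEC from $n^{1/3}$ to $n^{1/4}$. Our results do not cover an adversary who sees the labeled set or the covariate noise.

## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In *FOCS*, 2015.

[2] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. In *FOCS*, 2017.

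[3] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 90(1), 2022.

[4] C. Borgs, J. Chayes, C. E. Lee, and D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. In *NeurIPS*, 2017.

[5] C. Borgs, J. Chayes, D. Shah, and C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.

[6] T. T. Cai and X. Li. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Annals of Statistics*, 43(3), 2015.

[7] E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

[8] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

[9] H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu, and D. Steurer. Private graphon estimation via sum-of-squares. arXiv:2403.12213.

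[10] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer. Robust recovery for stochastic block models. arXiv:2111.08568.

[11] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27(2), 2005.

[12] M. Gjorgjevski, N. Keriven, S. Barthelmé, and Y. De Castro. Node regression on latent position random graphs via local averaging. *Journal of Machine Learning Research*, 27, 2026.

[13] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[14] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[15] H. Huang, P. Jiradilok, and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301.

[16] Y. Issartel. On the estimation of network complexity: dimension of graphons. arXiv:1909.02900.

[17] S. Laha, S. Liu, and M. Austern. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239.

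[18] C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51(3), 2017. arXiv:1506.00669.

[19] L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*, 17, 2007.

[20] X. Mao, D. Chakrabarti, and P. Sarkar. Consistent nonparametric methods for network assisted covariate estimation. In *ICML*, PMLR 139:7435–7446, 2021.

[21] L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *STOC*, 2014.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

[23] M. Tang, D. L. Sussman, and C. E. Priebe. Universally consistent vertex classification for latent positions graphs. *Annals of Statistics*, 41(3), 2013.

[24] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

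[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] J. Xu. Rates of convergence of spectral methods for graphon estimation. In *ICML*, 2018.

[27] Y. Zhang, E. Levina, and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4), 2017.

# Supplementary Material

Section A proves the upper bounds, Section B the lower bounds, and Section C the results on local algorithms.

## A Guarantees for DCN-VEC

### A.1 Estimation of the 2-hop vectors (Proof of Theorem 3.1)

We use the following consequence of Theorem 2.1 of [18].

**Fact A.1.** Let $\beta\ge1$. With probability at least $1-n^{-\beta}$, the following holds. If $A'$ is obtained from $A^0$ by deleting edges incident to a set of at most $10n/D$ nodes, and $A'$ has maximum degree $D'$, then $\|A'-P\|\le C\beta^{3/2}(\sqrt D+\sqrt{D'})$.

**Lemma A.2.** If $P,\hat P\in\mathcal B_\tau$, then $\|\hat P^2-P^2\|_F^2\le8(n\tau)^4\,\Phi_\tau(\hat P-P)$.

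*Proof.* Let $H=\hat P-P=E+R$ be an optimal decomposition. Take $Q\in\{P,\hat P\}$ and put $x=\|HQ\|_F$. We have $\|Q\|_F\le n\tau$. The entries of $H$ are at most $\tau$ in absolute value, so those of $HQ^2$ are at most $n^2\tau^3$. Hence
$$x^2=\langle EQ,HQ\rangle+\langle R,HQ^2\rangle\le n\tau\|E\|\,x+n^2\tau^3\|R\|_1 .$$
Using $n\tau\|E\|x\le\frac12(n\tau)^2\|E\|^2+\frac12x^2$, we get
$$x^2\le(n\tau)^2\|E\|^2+2n^2\tau^3\|R\|_1\le2(n\tau)^4\Phi_\tau(H).$$
The lemma follows from $\hat P^2-P^2=H\hat P+(HP)^T$. □

*Proof of (a).* Subtracting two decompositions shows that $\Phi_\tau(Y-Y')\le2\Phi_\tau(Y)+2\Phi_\tau(Y')$. Since $P$ is feasible in (2) and $\tau\ge\rho$,
$$\Phi_\tau(\hat P-P)\le4\Phi_\tau(A-P)\le4\Phi_\rho(A-P).$$
We also have the trivial bound $\|\hat P^2-P^2\|_F^2\le(n\tau)^4$. By Lemma A.2,
$$\frac1n\sum_i\|\hat s_i-s_i\|^2=\frac{\|\hat P^2-P^2\|_F^2}{D^4}\le32\cdot3^4\,\kappa.\qquad\square$$

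*Proof of (b).* Let $d_i$ be the degree of $i$ in $A^0$. Its mean and variance are at most $D$. Let $J=\{i:d_i>2D\}$, and obtain $A'$ from $A^0$ by deleting all edges that touch $J$.

For $i\in J$, the deviation $y=d_i-\mathbb Ed_i$ exceeds $D$, so $d_i\le2y\le2y^2/D$. Therefore
$$\mathbb E\|A^0-A'\|_1\le2\,\mathbb E\sum_{i\in J}d_i\le4n.$$
Bernstein's inequality gives $\mathbb P(i\in J)\le e^{-3D/8}$. By Markov's inequality, $\mathbb P(|J|>10n/D)\le De^{-3D/8}\le C/D$. Fact A.1 with $\beta=1$, together with $D\le n$, now gives
$$\mathbb P\big(\|A'-P\|\le C\sqrt D\big)\ge1-C/D. \tag{4}$$
On this event, take $E=A'-P$ and $R=A-A'$ to get $\kappa\le C/D+\|A-A'\|_1/(nD)$. Off this event, use $\kappa\le1$. Taking expectations proves (b). □

*Proof of (c).* Since $D\ge\log n$, all degrees are at most $CD$ with probability at least $1-n^{-2}$. Fact A.1, with no deletions, gives $\|A-P\|\le C\sqrt D$ with probability at least $1-2n^{-2}$. On this event, for every $i$,
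$$\|\hat P^{(i)}-P\|\le2\|A^{(i)}-P\|\le2\big(\|A-P\|+2\sqrt n\rho\big)\le C\sqrt D .$$
Now write
$$\hat P^{(i)}Ae_i-P^2e_i=(\hat P^{(i)}-P)Pe_i+\sum_u(A_{ui}-P_{ui})\hat P^{(i)}e_u .$$
The first term has norm at most $C\sqrt D\cdot\sqrt n\rho$.

For the second term we use Bernstein's inequality in Hilbert space [22]. It states that independent centered vectors with $\|Y_u\|\le b$ and $\sum_u\mathbb E\|Y_u\|^2\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_uY_u\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt}\Big).$$
Conditionally on $A^{(i)}$, it applies with $b=3\sqrt n\rho$ and $v=Db^2$. So the second term has norm at most $C\sqrt n\rho\sqrt{D\log n}$ with probability at least $1-n^{-3}$. Take a union bound over $i$ and divide by $n^{3/2}\rho^2=\sqrt n\rho D$. □

### A.2 Risk of DCN-VEC (Proof of Theorem 3.2)

For a partition $\Pi$ of $[n]$ and vectors $y=(y_i)$ with cell means $\bar y_U$, define the $k$-means cost
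$$W_\Pi(y)=\frac1n\sum_{U\in\Pi}\sum_{i\in U}\|y_i-\bar y_U\|^2=\frac1n\sum_{U\in\Pi}\frac1{2|U|}\sum_{i,j\in U}\|y_i-y_j\|^2. \tag{5}$$
The function $\sqrt{W_\Pi}$ is a seminorm, and $W_\Pi(y)\le\frac1n\sum_i\|y_i\|^2$. Let $W_k^*$ be the minimum of $W_\Pi(s)$ over partitions with at most $k$ cells.

**Lemma A.3.** For every $A$ and every $k\le m$, Algorithm 1 computes a partition $\Pi$ with at most $2k$ cells and
$$W_\Pi(s)\le C(W_k^*+\kappa+m^{-2}).$$

*Proof.* Use the element of $\mathcal G$ in $[k,2k)$ as the number of cells. If $\kappa=1$ there is nothing to prove, because $W_\Pi(s)\le1$. Otherwise, let $\bar p=\|P\|_1/n^2$, and let $A-P=E+R$ be an optimal decomposition. Summing its entries gives
$$|\bar a-\bar p|\le\|E\|/n+\|R\|_1/n^2\le2\rho\sqrt\kappa.$$
In particular, $\bar a\le3\rho$.

If $\bar a<\rho/m$, then every partition satisfies
$$W_\Pi(s)\le\|P\|_F^4/D^4\le(\bar p/\rho)^2\le2m^{-2}+8\kappa.$$

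If $\bar a\ge\rho/m$, the grid contains some $\tau\in[\rho,3\rho]$. Let $\Pi$ be the partition computed for this $\tau$, and let $\Pi^*$ attain $W_k^*$. Applying Theorem 3.1(a) twice,
$$\sqrt{W_\Pi(s)}\le\sqrt{W_\Pi(\hat s)}+C\sqrt\kappa\le\sqrt{10\,W_{\Pi^*}(\hat s)}+C\sqrt\kappa\le\sqrt{10\,W_k^*}+C'\sqrt\kappa.\qquad\square$$

**Lemma A.4.** Suppose $\log m\ge B$. For a fixed partition $\Pi$, the predictions $\hat y_i$ of step 6 satisfy
$$\mathbb E\,\frac1n\sum_i\|\hat y_i-g_i\|^2\le W_\Pi(g)+\frac{2(B^2+\sigma^2)|\Pi|}{m_0}.$$

*Proof.* The projection can only reduce the error, so we omit it. The average error then equals
$$W_\Pi(g)+\sum_U\frac{|U|}n\|\hat y_U-\bar g_U\|^2.$$
Fix a cell $U$ of size $u$, and let $N=|T\cap U|$. Given $N\ge1$, the set $T\cap U$ is a uniform sample from $U$, so $\mathbb E[\|\hat y_U-\bar g_U\|^2\mid N]\le(B^2+\sigma^2)/N$. If $N=0$, the error is at most $B^2$. Both bounds are at most $2(B^2+\sigma^2)/(N+1)$. By Vandermonde's identity,
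$$\mathbb E\frac1{N+1}=\frac1{u+1}\sum_{a\ge0}\frac{\binom{u+1}{a+1}\binom{n-u}{m_0-a}}{\binom n{m_0}}\le\frac{n+1}{(u+1)(m_0+1)}\le\frac n{u\,m_0}.$$
Multiply by $u/n$ and sum over the cells. □

**Lemma A.5.** Suppose $\log m\ge B$, and condition on $A$. For each candidate $\alpha$ of Algorithm 1, the conditional risk of the output is at most
$$12\,\mathbb E\,\frac1n\sum_i\|\hat y_i^\alpha-g_i\|^2+\frac{C(\log^2m+\sigma^2)\log^2m}{m}.$$

*Proof.* Condition also on $T$ and its covariates. Then $V$ is a uniform subset of $[n]\setminus T$. Let $u_i^\alpha=\hat y_i^\alpha-g_i$, so that $\|u_i^\alpha\|\le2\log m$. Define
$$L_\alpha=\frac1{n-m_0}\sum_{i\notin T}\|u_i^\alpha\|^2,\qquad \hat L_\alpha=\frac1{m_0}\sum_{i\in V}\big(\|u_i^\alpha\|^2-2\langle u_i^\alpha,\epsilon_i\rangle\big).$$
The validation error differs from $\hat L_\alpha$ by a term that does not depend on $\alpha$. So the selected candidate $\hat\alpha$ minimizes $\hat L_\alpha$. Moreover,
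$$\mathbb E\hat L_\alpha=L_\alpha,\qquad \operatorname{var}\hat L_\alpha\le4(\log^2m+\sigma^2)L_\alpha/m_0.$$

Put $Z=\sum_\alpha(\hat L_\alpha-L_\alpha)^2/L_\alpha$, with $0/0=0$. There are $O(\log^2m)$ candidates and $m_0\ge m/8$, so
$$\mathbb EZ\le C(\log^2m+\sigma^2)\log^2m/m.$$
For every $\alpha$ we have $|\hat L_\alpha-L_\alpha|\le\sqrt{ZL_\alpha}\le(L_\alpha+Z)/2$. Hence $L_{\hat\alpha}\le3L_\alpha+2Z$.

Finally, given $A$, $T$, $V$ and the noise, the set $[n]\setminus S$ is a uniform subset of $[n]\setminus(T\cup V)$. The latter set has at least $n/2$ elements, so the risk is at most $2\,\mathbb EL_{\hat\alpha}$. Combine this with $L_\alpha\le\frac2n\sum_i\|u_i^\alpha\|^2$. □

**Lemma A.6.** For every $P$ and every $\varepsilon>0$, the set $\{s_i\}$ can be covered by at most $\exp(C/\varepsilon^2)$ balls of radius $\varepsilon$. Consequently, $W_k^*\le C/\log k$ for $k\ge2$.

*Proof.* Write
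$$s_i=Mx_i,\qquad M=P/D,\qquad x_i=Pe_i/(\sqrt n\rho). \tag{6}$$
Then $\|M\|_F\le1$ and $\|x_i\|\le1$. For a standard Gaussian vector $\xi$,
$$\mathbb E\max_i\langle\xi,s_i\rangle\le\mathbb E\|M\xi\|\le1.$$
Sudakov's inequality [25, Section 7.4] states that the left side is at least $c\,\varepsilon\sqrt{\log N(\varepsilon)}$, where $N(\varepsilon)$ is the covering number. □

*Proof of Theorem 3.2.* If $\log m<B$, then $\mathcal R\le4B^2\le4B^2e^B/m$, which suffices. So assume $\log m\ge B$.

By (5) and Assumption 3.3, every partition satisfies $W_\Pi(g)\le2\Lambda^2W_\Pi(s)+\Lambda^2\Delta^2$. Condition on $A$, and apply Lemmas A.4 and A.5 to the partition of Lemma A.3. Then average over $A$ using Theorem 3.1(b). For every $k\le m$, this gives
$$\mathcal R\le C\Lambda^2\Big(W_k^*+\frac1D+\eta+\Delta^2+\frac1{m^2}\Big)+C_{B,\sigma}\frac{k+\log^4m}m. \tag{7}$$

For (a), divide $[-1,1]^d$ into $\lfloor k^{1/d}\rfloor^d$ equal cubes, each of diameter at most $4\sqrt d\,k^{-1/d}$. By (1), (5) and Assumption 3.2,
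$$W_k^*\le8dL^2k^{-2/d}+1/n.$$
Take $k=\lceil m^{d/(d+2)}\rceil$ in (7). The remaining terms are absorbed, because $1/n\le1/D$ and $\log^4m/m\le Cm^{-2/3}$.

For (b), take $k=\lceil\sqrt m\rceil$ and use Lemma A.6. □

### A.3 The spectral variant (Proof of Remark 3.3)

Let $q=\lceil D\rceil$, and let $\tilde P=\hat U\hat\Sigma\hat U^T$ be the rank-$q$ truncation of $A'$. The $(q+1)$-th singular value of $P$ is at most $\|P\|_F/\sqrt q\le\sqrt D$. On the event in (4), Weyl's inequality gives
$$\|\tilde P-P\|\le\sqrt D+2\|A'-P\|\le C\sqrt D,\qquad \|\tilde P\|_F\le\|P\|_F+\sqrt q\,\|A'-P\|\le CD.$$
Therefore
$$\|\tilde P^2-P^2\|_F\le\|\tilde P-P\|\big(\|\tilde P\|_F+\|P\|_F\big)\le CD^{3/2}.$$
This is Theorem 3.1(a) with $1/D$ in place of $\kappa$. The rows of $\tilde P^2$ are isometric to those of $\hat U\hat\Sigma^2$, so the last display in the proof of Lemma A.3 applies. Off the event, use $W_\Pi(s)\le1$. Thus $\mathbb EW_\Pi(s)\le C(W_k^*+1/D)$, and (7) follows as before. □

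## B Lower Bounds (Proof of Theorem 3.3)

It suffices to prove each term separately. We take standard Gaussian noise and put a prior on the class. Let $I$ be uniform on $[n]\setminus S$. Then $\mathcal R=\mathbb E|\hat X_I-g_I|^2$, and $I$ is marginally uniform on $[n]$. We always reveal $I$ and $S$ to the estimator, along with further information specified below.

We use the standard two-point bound [24, Chapter 2]. Suppose that, given the revealed information, $g_I=\pm t$ with equal probabilities. Suppose also that the two corresponding laws of the data have Kullback–Leibler divergence at most $1$. By Pinsker's inequality, every test errs with probability at least $(1-2^{-1/2})/2\ge1/8$. So the conditional risk is at least $t^2/8$.

**Lemma B.1.** Let $f(x,y)=1/2+\langle x,y\rangle/4$. Place $b=\lfloor n/(4d)\rfloor$ *anchor* nodes at each of $\pm e_1,\dots,\pm e_d$. Place the remaining *free* nodes, at least $n/2$ in number, anywhere in the ball of radius $1/2$. For $n\ge n_0(d)$, Assumption 3.2 holds with $\Delta=0$, $L=1$ and some $\ell_d\in(0,1]$ depending only on $d$.

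*Proof.* Let $v=z_i-z_j$. For $h\ne i,j$,
$$\frac{(P^2)_{ih}-(P^2)_{jh}}{\rho^2}=\frac14\sum_{u\ne i,j,h}\langle v,z_u\rangle f(z_u,z_h)-\frac14f(z_i,z_j)\langle v,z_h\rangle .$$
This is at most $n\|v\|/4$ in absolute value, which gives the upper bound. It differs by at most $\|v\|$ from
$$y_h=\frac14\sum_{u=1}^n\langle v,z_u\rangle f(z_u,z_h).$$
Let $G=\sum_uz_uz_u^T$. Its eigenvalues are at least $2b$. If $z_h=e_a$ and $z_{h'}=-e_a$, then $y_h-y_{h'}=(Gv)_a/8$, so $y_h^2+y_{h'}^2\ge(Gv)_a^2/128$. For each $a$, at least $b-2$ disjoint pairs of this kind avoid $i$ and $j$. Hence
$$n^{3/2}\delta_{ij}\ge\Big(b\sqrt{(b-2)/32}-\sqrt n\Big)\|v\|\ge\ell_d\,n^{3/2}\|v\|.\qquad\square$$

The first three constructions use the model of Lemma B.1. In each of them, $I$ is free with probability at least $1/2$, and we work on that event.

**The term $1/D$.** Let $g(z)=z(1)$. Place the free nodes at $\pm te_1$ with independent uniform signs, where $t=1/(2\sqrt D)$. Reveal every position except $z_I$. Only the edges at $I$ depend on its sign. Their probabilities lie in $[\rho/4,3\rho/4]$ and change by at most $\rho t/2$. The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. So the total divergence is at most $4n\rho t^2=1$, and $\mathcal R\ge c/D$.

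**The term $\eta$.** Use the same prior with $t=1/2$. The adversary selects each node independently with probability $\eta/2$ and deletes all its edges. Each edge is deleted with probability at most $\eta$, so the budget is respected. Reveal the selected set and every position except $z_I$. If $I$ is selected, the divergence is zero. Hence $\mathcal R\ge c\eta$.

**The term $m^{-2/(d+2)}$.** Let $t=m^{-1/(d+2)}/4$. Let $\mathcal N$ be a maximal $2t$-separated subset of the ball of radius $1/2$. Comparing volumes gives $|\mathcal N|\ge(4t)^{-d}$.

Place the free nodes independently and uniformly on $\mathcal N$. Set $g=\pm t$ on $\mathcal N$ with independent uniform signs, and $g=0$ at the anchors. This function is $1$-Lipschitz, and it extends to a $1$-Lipschitz function on $\mathbb R^d$ bounded by $1$.

Reveal all positions, and all signs except the one at $z_I$. The divergence is $2t^2N$, where $N$ counts the labeled nodes at $z_I$. Its expectation is at most $2t^2m(4t)^d=1/8$. So it is at most $1$ with probability at least $7/8$, and $\mathcal R\ge ct^2$.

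**The term $\Delta^2$.** Let $f\equiv1/2$ and $g(z)=z(1)$. Place all nodes at $\pm(\Delta/2)e_1$ with independent uniform signs. Every $\delta_{ij}$ is zero, so Assumption 3.2 holds. The data are independent of $z_I$, which gives $\mathcal R\ge c\Delta^2$.

This proves the bound for $\mathcal F_d$. For $\mathcal F_\infty$, the constructions for $1/D$, $\eta$ and $\Delta^2$ apply with $d=1$ and with $g$ multiplied by $\ell_1$. One term remains.

**The term $1/\log m$.** Let $q$ be the smallest power of two with $2^{q/16}\ge m+2q$. Then $16\le q\le C\log m$. The Varshamov–Gilbert bound [24, Lemma 2.9] gives at least $2^{q/16}$ words $u\in\{0,1\}^{q/2}$ at pairwise Hamming distance at least $q/16$. Replace each $u$ by $w=(u,\mathbf 1-u)$. The new words all have coordinate sum $q/2$, and are at pairwise Hamming distance at least $q/8$.

Let $O$ be a $q\times q$ Hadamard matrix. Form groups $U_1,\dots,U_q,U_1',\dots,U_q'$, each of size $b=\lfloor n/(4q)\rfloor$. For $n\ge n_0$ we have $b\ge n/(8q)$. The other nodes, at least $n/2$ in number, are free, and each carries a word. Define a symmetric matrix $P$ as follows:

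- $P_{uh}=\rho(1+O_{aa'})/2$ for $u\in U_a$ and $h\in U'_{a'}$;
- $P_{iu}=\rho w_a$ for $u\in U_a$ and a free node $i$ with word $w$;
- all other entries are zero.

Let $s_i'$ be the restriction of $s_i$ to the coordinates in $\bigcup_aU_a'$. It depends only on the group or the word of $i$. For free nodes with distinct words $w$ and $w'$, the equality of coordinate sums gives
$$\|s_i'-s_j'\|^2=\frac{b^3}{4n^3}\|O^T(w-w')\|^2\ge\frac{b^3q^2}{32n^3}\ge\frac{2^{-14}}q=(2t)^2,\qquad t:=\frac{2^{-8}}{\sqrt q}.$$
So the vector of each group is at distance less than $t$ from the vector of at most one word. Discard all such words. At least $m$ words remain.

Give the free nodes independent uniform words from those that remain. Set $g=\pm t$ on the words with independent uniform signs, and $g=0$ on the groups. Then $|g_i-g_j|\le\|s_i-s_j\|$ for all $i,j$, so the model lies in $\mathcal F_\infty$.

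Suppose $I$ is free. Reveal all words, and all signs except that of the word of $I$. In expectation, at most one labeled node shares this word. The expected divergence is therefore at most $2t^2\le1/8$. As before, $\mathcal R\ge ct^2\ge c'/\log m$. □

## C Local Algorithms (Proof of Theorem 3.4)

*Concentration in (a).* In this argument we allow $i=j$. Each walk counted by $N_{ij}$ has $2r$ distinct edges. Only $O(n^{2r-2})$ sequences $(v_a)$ have a repeated node or meet $\{i,j\}$. Hence
$$\mathbb EN_{ij}=(P^{2r})_{ij}+O(\nu/n).$$

Two potential walks with no shared edge are independent. If they share exactly $a\ge1$ edges, their covariance is at most $\rho^{4r-a}$. Suppose $a<2r$. After identifying $i$ with $j$, the shared edges form a proper subgraph of a cycle. So they touch at least $a$ nodes outside $\{i,j\}$. There are thus $O(n^{4r-2-a})$ such pairs of walks, and they contribute $O(\nu^2D^{-a})$ to the variance. The pairs with $a=2r$ contribute $O(\nu)$. It follows that
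$$\mathbb E\big(K_{ij}^{(r)}/\nu-\theta_{ij}\big)^2\le C_r(1/D+1/\nu)\le C_r\gamma^3. \tag{8}$$
Markov's inequality gives (3).

*Concentration in (b).* For every integer $x\ge0$,
$$(x^2-2)1(x\ge2)=x(x-1)+(x-2)_+ .$$
With probability at least $1-2D^2/n$, the nodes $i$ and $j$ are not adjacent and have no common neighbor. On this event,
$$\sum_{h\ne i,j}C_{ih}(C_{ih}-1)=N_{ii},\qquad \sum_{h\ne i,j}C_{ih}C_{jh}=N_{ij},$$
and likewise for $N_{jj}$. Therefore
$$K_{ij}-K_{ij}^{(2)}=\sum_{h\ne i,j}\big[(C_{ih}-2)_++(C_{jh}-2)_+\big].$$
We have $(x-2)_+\le\binom x3$ and $\mathbb E\binom{C_{ih}}3\le(n\rho^2)^3$. So the right side has expectation at most $2n^4\rho^6=2\nu D^2/n\le2\nu\gamma^3$. Markov's inequality and (8) now give (3) for $K_{ij}$.

*Consistency in (a) and (b).* In the notation of (6), $\theta_{ij}=\|M^{r-1}(x_i-x_j)\|^2$. Here $\|M\|\le1$ and $\|x_i-x_j\|\le1$. Jensen's inequality in an eigenbasis of $M$ gives
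$$\|s_i-s_j\|^{2r-2}\le\theta_{ij}\le\|s_i-s_j\|^2. \tag{9}$$

Fix $\varepsilon\in(0,1)$. By Lemma A.6, the nodes can be split into at most $N_\varepsilon$ cells in which the vectors $s_i$ have diameter at most $\varepsilon$, with $N_\varepsilon$ independent of $n$. Let $I$ be uniform on $[n]\setminus S$. Given the set $S\cup\{I\}$, the node $I$ is uniform in it. So the cell of $I$ has fewer than $2k$ labeled nodes with probability at most $2kN_\varepsilon/(m+1)=o(1)$.

Call $j\in S$ *bad* if its score, divided by $\nu$, differs from $\theta_{Ij}$ by more than $\gamma$. Otherwise call it *good*. By (3), the expected number of bad nodes is $O(m\gamma)=o(k)$.

Hence, with probability $1-o(1)$, there are at most $\varepsilon k$ bad nodes, and the cell of $I$ contains at least $k$ good nodes. By (9), these have normalized score at most $\varepsilon^2+\gamma$, and so does every selected neighbor. Every good selected neighbor $j$ then has $\theta_{Ij}\le\varepsilon^2+2\gamma$. By (9) and Assumption 3.3, the average of $g_j$ over the selected neighbors is within
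$$2B\varepsilon+\Lambda\big((\varepsilon^2+2\gamma)^{1/(2r-2)}+\Delta\big)$$
of $g_I$. Off this event, the distance is at most $2B$. The neighbors are chosen independently of the noise, which adds at most $\sigma^2/k$ to the risk. Let $n\to\infty$, and then let $\varepsilon\to0$.

*Proof of (c).* Take two blocks of size $n'=\lfloor n/2\rfloor$, leaving any extra node isolated. Let $f=1$ within blocks and $f=0$ otherwise. Then $\delta_{ij}=0$ within blocks and $\delta_{ij}\to1/2$ across blocks. Across blocks, the $r$-hop view is a disjoint union of two independent rooted neighborhoods of $G(n',\rho)$.

Now let $i$ and $j$ lie in one block, with graph $G$. Explore from $i$, revealing all pairs with an endpoint within distance $r-1$ of $i$. Resample these pairs to obtain $G'$. Then $G'$ has law $G(n',\rho)$ and is independent of the exploration. Let $\mathcal V$ be the set of nodes within distance $r$ of $i$ in $G$. Let $\mathcal V'$ be the set of nodes within distance $r$ of $j$ in $G'$.

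Suppose $\mathcal V\cap\mathcal V'=\emptyset$, and let $v$ be within distance $r-1$ of $j$ in $G'$. Any resampled pair $vw$ has $w$ within distance $r-1$ of $i$ in $G$. This pair is not an edge of $G$, since $v\notin\mathcal V$. It is not an edge of $G'$, since $w\notin\mathcal V'$. So $v$ has the same neighbors in both graphs. On this event, the $r$-hop view in $G$ is therefore the disjoint union of the two independent neighborhoods.

Counting paths shows that a given node other than $i$ lies in $\mathcal V$ with probability at most $rD^r/n$. The same holds for $j$ and $\mathcal V'$. By independence, the total variation distance is at most
$$\mathbb P(\mathcal V\cap\mathcal V'\ne\emptyset)\le n\Big(\frac{rD^r}n\Big)^2+\frac{2rD^r}n=O\Big(\frac{D^{2r}}n\Big)=o(1).\qquad\square$$
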